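# Optimal Controlled Generation from Black-Box Prefix Checkers with Hedged Adaptive Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive rejection sampling (ARS) draws exactly from a language model conditioned on a black-box constraint, by checking candidates and discarding those that fail. Constraint checkers act on prefixes, so a failed candidate has a *first error*, and every candidate sharing that error also fails. This leaves two costly options. (i) Ignoring shared errors can waste exponentially many checks. (ii) Locating each error with a yes/no checker multiplies the cost by a factor that grows with string length. We show that neither cost is necessary. Let $A$ be the least expected number of checks of an exact sampler tailored to the given instance, and let $Z$ be the probability of satisfying the constraint. Our sampler is exact and makes $O(A+\log\log(4/Z))$ expected checks, whatever the lengths of the strings. Its leading constant can be brought arbitrarily close to 4, no sampler achieves a constant below 2, and the additive term is unavoidable. The sampler takes a prior on the order of magnitude of $Z$, and this is the only tuning that matters. For *every* competing sampler, some prior makes ours as cheap, up to a universal constant, on *all* constraints at once. The same holds when language model calls are charged as well.

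## 1 Introduction

Programs, queries and plans produced by a language model (LM) often have to pass a checker that is available only as a black box. Lipkin et al. (2025) showed that such a checker need not be run on the whole vocabulary. It suffices to draw tokens without replacement until one passes. If valid tokens have total probability $Z$, an invalid token $x$ is then checked with probability $p(x)/(p(x)+Z)$.

This procedure treats candidates as unrelated, although they are strings. If the token `northern` fails because no valid continuation begins with `nor`, then `north`, `normal` and `nor` fail too. At the level of complete sequences, one early error can invalidate exponentially many candidates. A sampler that is told where each error lies can discard all of them together, as Parys et al. (2026) do. A Boolean checker does not report this position, and finding it in a string of length $T$ takes about $\log_2T$ checks.

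We ask: **what does it cost not to be told where the error is?** The answer is a constant factor, plus one additive term that pays for learning the order of magnitude of $Z$. The paper makes four contributions.

- **An exact sampler that prunes without locating errors.** *Hedged adaptive rejection sampling* (HARS) makes at most $8A+4\log_2(2+D)+8$ expected checks (Theorem 1). Here $A$ is the optimum for the instance, and $D=\log_2(1/Z)$ is the KL divergence of the constrained LM from the unconstrained one.
- **Lower bounds for both terms.** The coefficient of $A$ cannot be less than 2, and the term $\log D$ cannot be removed (§4).
- **A characterization of all achievable costs.** Every exact or approximate sampler is matched on all constraints simultaneously, up to constants, by HARS with some prior on $\lfloor D\rfloor$ (Theorem 3).
- **Joint optimality with LM calls.** For complete sequences, the guarantee extends to the total cost of LM calls and checks, however expensive a check is (Theorem 4).

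## 2 Background

**Prefix-closed constraints.** Let $\Sigma$ be a finite alphabet, and let $p$ be a distribution whose support $V$ is a finite or countable set of nonempty strings, called **items**. At the token level, $V$ is the vocabulary spelled in bytes. At the sequence level, $V$ consists of token sequences ending in EOS. We write $u\preceq x$ if $u$ is a prefix of $x$, and $x\wedge y$ for the longest common prefix. Let $\vec p(u)=\sum_{x\succeq u}p(x)$.

A **constraint** is a prefix-closed set $C\subseteq\Sigma^*$ containing the empty string $\varepsilon$. Its members are **valid**. A **check** of a string is *accepted* if the string is valid and *rejected* otherwise. Put $Z=p(V\cap C)$. Unless stated otherwise we assume $Z>0$, and we define

$$p_C(x)=\frac{p(x)\mathbf 1_C(x)}{Z},\qquad D=\log_2\frac1Z,\qquad j(C)=\lfloor D\rfloor .$$

We call $j(C)$ the **scale** of $C$.

**Samplers.** A sampler is a randomized algorithm that knows $p$ and accesses $C$ only through checks. It is **exact** if, for every $C$, it almost surely does not return an invalid item (even when $Z=0$), and its output has law $p_C$ whenever $Z>0$. It is **approximate** if, whenever $Z>0$, it halts almost surely with an output law within total variation $1/8$ of $p_C$. Its expected number of checks is denoted $q(C)$.

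**Adaptive rejection sampling (ARS).** Give each item an independent **key** $\tau(x)$, exponential with rate $p(x)$. Almost surely the keys are distinct and only finitely many lie below any level. Let $x^*$ be the valid item of least key, and let $\tau^*$ be its key. By standard properties of exponential races,

$$x^*\sim p_C,\qquad \tau^*\sim\mathrm{Exp}(Z),\qquad x^*\text{ and }\tau^*\text{ are independent.}\tag{1}$$

ARS checks the items in order of their keys until it reaches $x^*$. Its cost is $q_{\rm ARS}(C)=1+\sum_{x\in V\setminus C}p(x)/(p(x)+Z)$ (Lipkin et al., 2025).

**Pruning at first errors.** A **first error** is an invalid string $b$ with $\vec p(b)>0$ whose proper prefixes are all valid. Let $\partial C$ be the set of first errors. Every invalid item extends exactly one of them. Give each prefix the key $\vec\tau(u)=\min_{x\succeq u}\tau(x)$, which is exponential with rate $\vec p(u)$.

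Suppose each rejection revealed its first error, so that all items extending that error could be skipped. The number of items examined would be $B$, with mean $A$, where

$$B=1+\#\{b\in\partial C:\vec\tau(b)<\tau^*\},\qquad A=1+\sum_{b\in\partial C}\frac{\vec p(b)}{\vec p(b)+Z}.\tag{2}$$

We have $A\le q_{\rm ARS}(C)$ by subadditivity, and the gap can be exponential (§5). Our aim is to approach $A$ using Boolean checks alone.

## 3 Our Algorithms

Checking a short prefix eliminates many items if it is rejected, but none if it is accepted. Checking a long prefix has the opposite weakness. We control this choice by a single number, the *level*, which determines which items are taken into account.

### 3.1 Warm-up: Probing at a Known Level

A string is **known valid** if it is $\varepsilon$ or a prefix of an accepted string. It is **known invalid** if it extends a rejected string. The **leader** is the item of least key that is not known invalid. The leader's key never decreases and never exceeds $\tau^*$, and a valid leader must be $x^*$.

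For $t>0$, define

$$F_t=\{y\wedge z:\ y,z\in V,\ \tau(y)\le t,\ \tau(z)\le t\}.$$

We allow $y=z$, so $F_t$ consists of the items of key at most $t$ together with the points where they branch apart.

**Definition 1.** Suppose the leader $x$ is not known valid. A **probe at level** $t\ge\tau(x)$ checks the shortest prefix of $x$ that lies in $F_t$ and is not known valid.

Such a prefix exists because $x\in F_t$. Let $n_\partial(s)$ count the first errors of key at most $s$, and let $n_C(s)$ count the valid items of key at most $s$.

**Lemma 1.** *In any sequence of probes, at arbitrary levels:*

*(a) at most $B-1$ probes at levels $t\ge\tau^*$ are rejected;*

*(b) for each $s\ge\tau^*$, at most $n_\partial(s)+2n_C(s)-1$ probes at levels $t\le s$ are accepted.* (App. A)

If $\tau^*$ were known, probing at level $\tau^*$ would therefore find $x^*$ in at most $2B-1$ checks. No error needs to be located, because one rejection already removes every *relevant* item that shares it.

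### 3.2 Hedged Adaptive Rejection Sampling (HARS)

The level $\tau^*$ is unknown. An outer search over levels could spend of order $B$ checks on each level it tries, which would again give a multiplicative overhead.

Lemma 1 says more, however. A rejection at level $t$ counts toward a bounded total if $\tau^*\le t$. An acceptance counts toward a bounded total if $\tau^*\ge t$. So whatever the answer, the check is paid for on one side of $t$. We keep a weight on each possible value of $\tau^*$, probe at the weighted median, and lower the weights on the side where the check was paid for.

**Definition 2.** Given $\eta\in(0,1]$ and a positive probability density $w_0$ on $(0,\infty)$, **HARS** proceeds as follows.

1. Draw the keys and set $w=w_0$.
2. Let $x$ be the leader. If $x$ is known valid, return $x$.
3. Let $t$ be the median of $w$ restricted to $[\tau(x),\infty)$, and probe at level $t$.
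4. If the check is accepted, multiply $w$ by $e^{-\eta}$ on $[t,\infty)$. If it is rejected, multiply $w$ by $e^{-\eta}$ on $(0,t]$.
5. Go to step 2.

**Proposition 1.** *Fix any distinct positive keys with finitely many below each level. HARS returns $x^*$, and for every $s>\tau^*$ its number of checks $Q$ satisfies*

$$Q\le\frac{8}{4-\eta}\left(U_s+\frac1\eta\ln\frac1{\int_{\tau^*}^s w_0}\right),\qquad U_s=B+n_\partial(s)+2n_C(s)-2.$$

(App. B)

Given a distribution $\mu$ on the scales $\{0,1,2,\dots\}$, **HARS with prior $\mu$** uses

$$w_0(t)=\sum_{j\ge0}\mu(j)\,2^{-j-1}\exp(-2^{-j-1}t).$$

**Theorem 1.** *HARS with prior $\mu$ is exact, and for every $p$ and $C$,*

$$q_{\rm HARS}(C)\le4(1+\eta)A+\frac{8}{3\eta}\left(\ln\frac1{\eta\,\mu(j(C))}+3\right).$$

*In particular, $\eta=1$ and $\mu(j)=\frac1{(j+1)(j+2)}$ give $q_{\rm HARS}(C)\le8A+4\log_2(2+D)+8$.* (App. B)

Proposition 1 does not need random keys. It also finds the first valid item in any given order, such as the most probable valid token.

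**Proposition 2.** *Let the items be listed in any order, with the first valid one in position $N$. Using positions as keys, HARS with $\eta=1$ and $w_0(t)=(1+t)^{-2}$ finds it in at most $\frac{16}3\big(B+\ln(N+2)\big)$ checks. For the order given by exponential keys, this is an exact sampler with*

$$q(C)\le\tfrac{16}3\big(A+\ln(q_{\rm ARS}(C)+2)\big).$$

(App. B)

HARS also provides the weights needed by sequential Monte Carlo (SMC), since it finds $\tau^*$. Run it $L+1\ge3$ times and set $\hat Z=L/(\tau^*_0+\dots+\tau^*_L)$. By (1) the denominator is Gamma distributed and independent of the returned items. Hence $\hat Z$ has mean $Z$ and variance $Z^2/(L-1)$. This estimator is standard (Cohen, 1997).

## 4 Optimality

Each of the two terms in Theorem 1 is forced on every sampler.

**Theorem 2.** *Fix $p$.*

*(a) Every exact sampler has $q(C)\ge A$ for all $C$, and for each $C$ some exact sampler attains equality. Every approximate sampler has $q(C)\ge(A-2)/8$.*

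*(b) For every exact or approximate sampler there is a distribution $\mu$ on scales such that, for all $C$,*

$$q(C)\ge\frac14\log_2\frac1{9\,\mu(j(C))}.$$

(App. C)

Giving HARS the prior from part (b) yields our main result.

**Theorem 3.** *Fix $p$. For every exact sampler, with cost $q$, there is a prior $\mu$ such that HARS with $\eta=1$ satisfies*

$$q_{\rm HARS}(C)\le30\,q(C)\qquad\text{for all }C.$$

*For every approximate sampler the same holds with the bound $72\,q(C)+30$.* (App. C)

Part (a) lets the optimal sampler depend on $C$. A single sampler cannot attain $A$ everywhere, for two separate reasons.

**Proposition 3.**

*(a) For every $m\ge1$ there is a $p$ on which every exact or approximate sampler has $q(C)\ge\frac14\log_2(m/9)$ for some $C$ with $A\le2$ and $D\le m$.*

*(b) For every $0<\rho<2$ and every $K$ there is a $p$ on which every exact sampler has $q(C)>\rho A+K\log_2(2+D)$ for some $C$.* (App. D)

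**Charging for LM calls.** At the sequence level, reading $p$ also has a cost. Here no item is a proper prefix of another. Call a string **interior** if it is a proper prefix of an item. One LM call **expands** an interior string and reveals its next-symbol distribution. A string may be checked only after all its interior proper prefixes have been expanded. An LM call costs 1, and a check costs an integer $c\ge1$. Competing samplers may know $p$ in advance, but they pay by the same rules.

Let $Z_v$ be the mass of the valid items extending $v$, and put

$$M=\sum_{v\in C\text{ interior}}\frac{\vec p(v)}{\vec p(v)+Z-Z_v}.$$

**HARS with checkpoints** uses $\eta=1$, generates keys lazily, and adds to each $F_t$ all strings whose length is a multiple of $c$.

**Theorem 4.** *Every exact sampler has expected total cost at least $M+cA$. HARS with checkpoints is exact and has expected total cost at most*

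$$\tfrac{11}3M+c\left(\tfrac{35}3A+\tfrac83\ln\tfrac1{\mu(j(C))}+8\right).$$

*For every exact sampler, some prior makes this at most 33 times that sampler's expected total cost on every $C$.* (App. E)

## 5 Results & Discussion

**HARS improves on both existing strategies on the same instance.** Let $p$ be uniform on $\{0^r,1^r\}^k$, and let exactly one item be valid. In each of its $k$ blocks, place the first error of the wrong branch at an independent uniform position in that block. Then $Z=2^{-k}$, and each of the $k$ first errors has mass at least $Z$. So $1+k/2\le A\le1+k$, and the costs are as follows.

| Method | Expected checks |
|---|---|
| ARS | $(2^k+1)/2$ |
| Pruning, checking every prefix of each draw | at least $kr$ |
| Pruning, locating each first error by any search | at least $(k/2)\log_2r$ |
| HARS | $O(k)$ |

The third row holds because the positions of the $B-1$ errors encountered carry $(B-1)\log_2r$ bits.

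**Only the scale is worth predicting.** One might guide a sampler with a cached mask, a learned model of the checker, or a guess at where errors occur. Theorem 3 covers all such samplers, provided they remain correct when the advice is wrong. Up to a constant factor, the advice saves no more checks than a prior on $\lfloor\log_2(1/Z)\rfloor$ would.

**Limitations.** We count oracle calls and report no experiments. Each check has the same cost and returns one bit, so a checker that already reports error positions does not need HARS. The best coefficient of $A$ lies between 2 and 4, and we have not determined it.

## 6 Related Work

ARS goes back to Gilks and Wild (1992) and, for discrete problems, to Mansinghka et al. (2009). Lipkin et al. (2025) apply it to tokens, derive its expected cost, and equip it with importance weights. Loula et al. (2025) exploit shared prefixes by moving through the vocabulary byte by byte. Parys et al. (2026) sample whole sequences exactly, removing shortest invalid prefixes and all invalid one-token continuations they encounter. They assume that masks are cheap and measure LM generations. Botta et al. (2025) study the generator calls needed with and without a prefix verifier. To our knowledge, no earlier work gives an instance-optimal bound on the number of prefix checks.

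Zhang (2026) proves that cached rejection sampling is pointwise optimal when unknown weights are queried one item at a time. The exact lower bounds in Theorems 2(a) and 4 use the same indistinguishability argument as that paper's Lemma 1. In that setting one sampler is optimal everywhere, and Proposition 3 shows that this fails for prefix checks. The grouping argument for approximate samplers follows block sensitivity (Nisan, 1991). The link between search costs and Kraft's inequality is due to Bentley and Yao (1976).

The closest algorithmic result is that of Gao et al. (1993), who find the minimum of $n$ numbers in $\{1,\dots,m\}$ with $O(n+\log m)$ unary queries. This is a special case of Proposition 2: take items $i\,a^{m-k}b$, ordered by $k$, and let both $i\,a^{m-k}$ and that item be valid when the $i$th number is at most $k$. For a general trie, the branches that matter are unknown and appear only during the search.

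Querying a weighted median with multiplicative updates is a classical technique for noisy search and prediction (Horstein, 1963; Littlestone and Warmuth, 1994; Emamjomeh-Zadeh et al., 2016). Our checker is noiseless. Lemma 1 is what allows its answers to be treated as comparisons with $\tau^*$, of which only $O(B)$ mislead.

## 7 Conclusion

A Boolean prefix checker is almost as useful for exact sampling as one that reports the first error. HARS recovers the benefit of pruning at a constant factor plus a term logarithmic in the KL divergence, and both losses are necessary. Varying its prior covers, up to constants, everything that any sampler can achieve.

## A Proofs for §3.1 (Probing)

**Proof of Lemma 1(a).** Suppose a probe at level $t\ge\tau^*$ checks a prefix $u$ of the leader $x$ and is rejected. Let $b\preceq u$ be the first error. Then $\vec\tau(b)\le\tau(x)<\tau^*$, so $b$ is one of the $B-1$ errors counted in (2).

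We claim that every item $y\succeq b$ with $\tau(y)\le t$ extends $u$. Otherwise $x\wedge y$ is a proper prefix of $u$. It lies in $F_t$. It also extends $b$, so it is invalid and hence not known valid. This contradicts the choice of $u$ as the shortest such prefix.

After the probe, therefore, every item that extends $b$ and has key at most $\tau^*$ is known invalid. No later leader extends $b$. Each $b$ thus accounts for at most one rejected probe at a level $t\ge\tau^*$. ∎

**Proof of Lemma 1(b).** An accepted string becomes known valid, so the accepted strings are distinct. Those accepted at levels $t\le s$ lie in $F_s\cap C$. It remains to bound the size of this set.

For an item $y$ of key at most $s$, let $\bar y$ be $y$ if $y$ is valid, and its first error otherwise. These strings form a set $S$ of size $n_\partial(s)+n_C(s)$. If $y\wedge z$ is valid, it is a prefix of both $\bar y$ and $\bar z$, so it equals $\bar y\wedge\bar z$. There are two cases.

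- If $\bar y=\bar z$, it is one of the $n_C(s)$ valid members of $S$.
- Otherwise it is the longest common prefix of two distinct members of $S$. It is then also the longest common prefix of two lexicographically adjacent members, which leaves at most $|S|-1$ possibilities.

Hence $|F_s\cap C|\le n_\partial(s)+2n_C(s)-1$. ∎

## B Proofs for §3.2 (HARS)

**Proof of Proposition 1.** Let $\Phi=\int_{\tau(x)}^\infty w$, where $x$ is the current leader. Initially $\Phi\le1$. Each update multiplies half of this mass by $e^{-\eta}$, and a change of leader can only reduce it. After $Q$ checks,

$$\Phi\le\left(\frac{1+e^{-\eta}}2\right)^Q .$$

Now fix $r\in[\tau^*,s]$. The weight at $r$ is reduced only by an accepted probe at a level $t\le r\le s$, or by a rejected probe at a level $t\ge r\ge\tau^*$. By Lemma 1 this happens at most $U_s$ times. Since $\tau(x)\le\tau^*$, at all times

$$\Phi\ge e^{-\eta U_s}\int_{\tau^*}^sw_0 .$$

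Take logarithms and use

$$\ln\frac2{1+e^{-\eta}}=\frac\eta2-\ln\cosh\frac\eta2\ge\frac{\eta(4-\eta)}8 .$$

This gives the stated bound on $Q$. In particular HARS halts. It returns a valid leader, which is $x^*$. ∎

**Proof of Theorem 1.** HARS returns only items that are known valid, so exactness follows from (1) and Proposition 1. For the cost, put $\lambda=1+\eta\le2$ and apply Proposition 1 with $s=\lambda\tau^*$.

*First errors.* All items extending $b\in\partial C$ are invalid, so $\vec\tau(b)$ is independent of $\tau^*$. Therefore

$$\mathbb E\,n_\partial(s)=\sum_{b\in\partial C}\frac{\lambda\vec p(b)}{\lambda\vec p(b)+Z}\le\lambda(A-1).$$

*Valid items.* Condition on $x^*$ and $\tau^*$. By memorylessness, another valid item $y$ has key at most $s$ with probability $1-e^{-p(y)\eta\tau^*}\le p(y)\eta\tau^*$. Hence $\mathbb E\,n_C(s)\le1+\eta Z\,\mathbb E\tau^*=\lambda$. Together with $\mathbb EB=A$, this gives

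$$\mathbb E\,U_s\le A+\lambda(A-1)+2\lambda-2\le(2+\eta)A.\tag{3}$$

*The prior.* Let $j=j(C)$, $a=2^{-j-1}/Z\in[\frac12,1)$ and $\xi=Z\tau^*\sim\mathrm{Exp}(1)$. Keeping only the $j$th term of $w_0$ gives

$$\int_{\tau^*}^sw_0\ge\mu(j)\,\eta\,a\,\xi\,e^{-2a\xi}.$$

We have $\mathbb E[-\ln\xi]<1$, since this is Euler's constant, and $2a-\ln a\le2$ on $[\frac12,1]$. So

$$\mathbb E\ln\frac1{\int_{\tau^*}^sw_0}\le\ln\frac1{\eta\mu(j)}+3.\tag{4}$$

Insert (3) and (4) into Proposition 1, and use $8(2+\eta)/(4-\eta)\le4(1+\eta)$ and $8/(4-\eta)\le8/3$. For the particular prior, $\frac83\ln(1/\mu(j))\le\frac{16}3\ln(2+D)\le4\log_2(2+D)$. ∎

**Proof of Proposition 2.** For $N<s<N+1$ we have $n_\partial(s)=B-1$ and $n_C(s)=1$, so $U_s=2B-1$. As $s\uparrow N+1$, the integral $\int_N^sw_0$ tends to $1/((N+1)(N+2))$. Proposition 1 gives $Q\le\frac83\big(2B-1+2\ln(N+2)\big)$.

Replacing exponential keys by their positions changes neither $x^*$ nor $B$, and $\mathbb EN=q_{\rm ARS}(C)$. Jensen's inequality gives the second claim. ∎

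## C Proofs of Theorems 2 and 3

Throughout, runs on different constraints share the same random seed. Two such runs are identical until they check a string on which the constraints differ.

**Proof of Theorem 2(a).** *Exact samplers.* Fix $b\in\partial C$. The set $C'=C\cup b\Sigma^*$ is a constraint of mass $Z+\vec p(b)$. If the run on $C$ checks nothing in $b\Sigma^*$, then the run on $C'$ is identical and returns an item of $C$. This has probability at most $Z/(Z+\vec p(b))$. The sets $b\Sigma^*$ are disjoint, so the expected number of rejected checks is at least $A-1$.

There is also almost surely an accepted check. A run without one would be identical on the constraint $\{\varepsilon\}$, where its output is invalid. Hence $q(C)\ge A$.

*Attainment.* Fix a guess $C_0$ and draw the keys. Check the item that would be $x^*$ under $C_0$, and check each first error of $C_0$ that has a smaller key. If all answers agree with $C_0$, that item is the true $x^*$, so return it. Otherwise run ARS with the same keys. This sampler is exact, and on $C_0$ it makes $B$ checks.

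*Approximate samplers.* Give each $b\in\partial C$ the size $\min\{1,\vec p(b)/Z\}$. The sizes have a finite sum, which is at least $A-1$. Go through the first errors in any order, closing a group whenever its total size reaches 1. Each closed group has size below 2, and the remainder has size at most 1. So there are at least $(A-2)/2$ closed groups.

Each closed group has total mass at least $Z$. Adding all extensions of its members to $C$ gives a constraint $C'$ with $p_{C'}(C)\le1/2$. The output lies in $C$ with probability at least $7/8$ on $C$, and at most $5/8$ on $C'$. The run on $C$ therefore checks an extension of a member of the group with probability at least $1/4$. Summing over groups gives $q(C)\ge(A-2)/8$. ∎

**Proof of Theorem 2(b).** Let $J$ be the set of scales of constraints with $q(C)<\infty$. For $j\in J$, choose $C_j$ of scale $j$ minimizing the integer $\lfloor4q(C)\rfloor$, and call this minimum $m_j$. Define

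$$G_j=C_j\setminus\bigcup_{i\ge1:\ j+3i\in J}C_{j+3i}.$$

The sets $G_j$ are disjoint within each residue class modulo 3. A constraint of scale $j$ has mass in $(2^{-j-1},2^{-j}]$, so

$$p_{C_j}(G_j)\ge1-\sum_{i\ge1}\frac{2^{-j-3i}}{2^{-j-1}}=\frac57 .$$

Let $X_j$ and $Q_j$ be the output and the number of checks on $C_j$. By Markov's inequality,

$$\Pr[X_j\in G_j,\ Q_j\le m_j]\ge\frac57-\frac18-\frac14>\frac13.\tag{5}$$

Fix the seed and a residue class. The runs with $X_j\in G_j$ have distinct outputs. The sampler is now deterministic, so their sequences of answers form a prefix-free binary code. By Kraft's inequality, $\sum_j2^{-Q_j}\mathbf 1\{X_j\in G_j\}\le1$, where the sum runs over the class.

Take expectations, use (5), and add the three classes. This gives $\sum_{j\in J}2^{-m_j}\le9$. So there is a distribution $\mu$ with $\mu(j)\ge2^{-m_j}/9$ on $J$. Any $C$ of scale $j$ with finite cost then has $4q(C)\ge m_j\ge\log_2\frac1{9\mu(j)}$. ∎

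**Proof of Theorem 3.** With this $\mu$,

$$\tfrac83\ln\tfrac1{\mu(j(C))}+8\le\tfrac83\big(4q(C)\ln2+\ln9\big)+8\le7.4\,q(C)+13.9.\tag{6}$$

Theorem 1 now gives $q_{\rm HARS}(C)\le8A+7.4\,q(C)+13.9$. For an exact sampler, use $1\le A\le q(C)$. For an approximate sampler, use $A\le8q(C)+2$. ∎

## D Proof of Proposition 3

**Part (a).** Let $V=\{a^ib:1\le i\le m\}$ with $p(a^ib)\propto2^i$. Let $C_i$ consist of the prefixes of $ab,\dots,a^ib$. Its only possible first error is $a^{i+1}$, so $A\le2$. Its mass is $Z_i=(2^i-1)/(2^m-1)$, so $D\le m$. Since $Z_{i+1}>2Z_i$, the $m$ scales are distinct. For the distribution $\mu$ of Theorem 2(b), some $i$ has $\mu(j(C_i))\le1/m$, and the bound follows. ∎

**Part (b).** Let $V=\{0,1\}^d\cup\{\#\}$. Give $\#$ probability $2^{-3d}$, and spread the rest uniformly.

Define a random constraint as follows. Give each binary string of length $1,\dots,d-1$ an independent fair bit. Such a string is valid if all its nonempty prefixes have bit 1. The strings $\varepsilon$ and $\#$ are valid, and all other strings are invalid. The only valid item is $\#$, so $D=3d$.

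The expected number of valid nonempty binary strings is $d-1$. The number of first errors exceeds the number of these strings by 2. Hence $\mathbb EA\le d+2$.

*Step 1: the sampler must refute every binary item.* Suppose a binary item $y$ is not known invalid when the sampler halts. Then the run is identical on the constraint obtained by adding all prefixes of $y$ to $C$, and it returns $\#$ there. This has probability at most $Z/(Z+p(y))\le2^{1-2d}$. So some binary item is left unrefuted with probability at most $2^{1-d}$. In that event, check all $2^d$ binary items. The resulting procedure always refutes all of them, at expected cost at most $q(C)+2$.

*Step 2: a potential.* We show that any such procedure makes at least $2d$ checks on average over $C$. Fix its seed. Let $R$ be the set of binary items not known invalid. Let $H$ be the set of strings $y\wedge z$, with $y,z\in R$, that are not known valid. Under the prefix order, $H$ is a forest with leaf set $R$ in which every other node has two children. Define

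$$\Psi=\#\{\text{roots of }H\}+2\,\#\{\text{valid nodes of }H\}.$$

Initially $\mathbb E\Psi=2+2(d-1)=2d$, and at the end $\Psi=0$. It suffices to show that, given the past answers, each check lowers $\Psi$ by at most 1 in expectation.

Only a check of a binary string $u$ of length at most $d$, not already known valid or invalid, can change $H$. Let $h$ be the number of nodes of $H$ that are proper prefixes of $u$. If $h\ge1$, let $v$ be the longest of them.

- If $u$ is accepted, at most $h+1$ valid nodes leave $H$, along a path from a root. Removing them from the top, each removal replaces one root by two. So $\Psi$ falls by at most $h+1$.
- If $u$ is rejected and $h=0$, at most one tree leaves $H$, and all its nodes are invalid. So $\Psi$ falls by at most 1.
- If $u$ is rejected and $h\ge1$, either nothing changes, or an invalid child subtree of $v$ is deleted and the other child takes the place of $v$. So $\Psi$ falls by at most $2\cdot\mathbf 1\{v\in C\}$.

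For $h=0$ this proves the claim, so suppose $h\ge1$. The past answers fix the bits of known valid strings to 1 and impose a decreasing event on the remaining bits. Under a product measure, an increasing event and a decreasing event are nonpositively correlated (Harris, 1960). So, given the past, any $k$ of the remaining bits all equal 1 with probability at most $2^{-k}$. In particular $\Pr[v\in C]\le2^{-h}$ and $\Pr[u\in C]\le2^{-h-1}$, conditionally on the past. The expected fall is at most

$$(h+1)\Pr[u\in C]+2\big(\Pr[v\in C]-\Pr[u\in C]\big)\le\frac{h+3}{2^{h+1}}\le1 .$$

*Step 3: conclusion.* Steps 1 and 2 give $\mathbb E\,q(C)\ge2d-2$. Therefore $\mathbb E[q(C)-\rho A]\ge(2-\rho)d-6$. For large $d$ this exceeds $K\log_2(2+3d)$, so some $C$ satisfies the claimed inequality. ∎

## E Proof of Theorem 4

**Lower bound.** Let $v$ be valid and interior. A run that does not expand $v$ checks no proper extension of $v$. It is therefore identical on $C\setminus v\Sigma^+$ and on $C\cup v\Sigma^*$. Exactness on the first of these shows that its output is a valid item not extending $v$. Exactness on the second then bounds the probability of such a run by $(Z-Z_v)/(Z-Z_v+\vec p(v))$. Summing over $v$ gives at least $M$ expected LM calls. Theorem 2(a) gives at least $A$ expected checks.

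**Lazy keys.** We use the top-down construction of Maddison et al. (2014) and Kool et al. (2019). Start with $\vec\tau(\varepsilon)\sim\mathrm{Exp}(1)$. On expanding $z$, let one child $za$, chosen with probability $\vec p(za)/\vec p(z)$, inherit the key of $z$. Give every other child $za'$ of positive mass the key $\vec\tau(z)+\mathrm{Exp}(\vec p(za'))$, independently. By memorylessness, these keys have the correct joint law.

Call a string a *checkpoint* if its length is a multiple of $c$. Call it *eligible* if it is not known valid and is either a checkpoint or a member of $F_t$. An expanded string lies in $F_t$ exactly when two of its children have keys at most $t$, so its eligibility can be decided.

Among the generated strings that are neither expanded nor known invalid, let $z$ have the least key. The leader extends $z$ and has the same key. A probe is carried out as follows.

1. If a proper prefix of $z$ is eligible, check the shortest one.
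2. Otherwise, if $z$ is an item, check it.
3. Otherwise expand $z$, replace it by its inheriting child, and repeat.

This checks the shortest eligible prefix of the leader, as required.

**LM calls.** Let $W$ count the valid interior strings $v$ with $\vec\tau(v)\le\tau^*$. This inequality fails exactly when some valid item not extending $v$ has a key below $\vec\tau(v)$. Hence $\mathbb EW=M$. Every expanded string is a prefix of a leader, so at most $W$ valid strings are expanded.

Suppose an invalid $z$ is expanded while the leader is $x$. Its first error $b$ has $\vec\tau(b)<\tau^*$. The prefixes of $z$ of lengths $|b|,\dots,|z|-1$ are invalid and not eligible, which has two consequences.

- None is a checkpoint, so $|z|-|b|\le c-1$.
- None lies in $F_t$. So $z$ is a prefix of the least-key item $y$ extending $b$, since otherwise $x\wedge y$ would be one of them and would lie in $F_t$.

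Each $b$ thus accounts for at most $c$ invalid expansions. The expected number of LM calls is at most $M+cA$.

**Checks.** The proof of Lemma 1(a) is unchanged. In Lemma 1(b) we must add the accepted interior checkpoints, which are among the strings counted by $W$. Each string counted by $W$ is a prefix of $x^*$ or of one of the $B-1$ first errors in (2). These strings can therefore be split into at most $B$ chains of consecutive lengths, which together contain at most $W/c+B$ checkpoints.

Proposition 1 now holds with $U_s$ increased by $W/c+B$, which is almost surely finite. This proves exactness. By (3) and (4) with $\eta=1$, the expected number of checks is at most

$$\tfrac83\left(4A+\frac Mc+\ln\frac1{\mu(j(C))}+3\right).$$

Multiplying by $c$ and adding $M+cA$ gives the stated bound.

Finally, consider any exact sampler, and take $\mu$ from Theorem 2(b). By (6) and $1\le A\le q(C)$, our bound is at most $\frac{11}3M+33\,c\,q(C)$. That sampler's expected total cost is at least $M+c\,q(C)$. ∎
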